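# Hyper-Exponential Resource Allocation Under Communication Delays: Linear Gain Schedules and a Traveling Salesman Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time-varying gains give distributed resource allocation a hyper-exponential convergence rate when communication is instantaneous. This paper determines what such gains can achieve on a connected undirected network whose links have known positive delays. The algorithms considered are linear apart from local gradient evaluations. Their gains are fixed in advance, may be matrix valued and unbounded in time, and depend on the costs only through the strong convexity and smoothness constants. Let $W$ be the least total delay of a walk that visits every agent, maximized over its two endpoints. For every $T>W$ and every prescribed decay profile, there is such an algorithm whose relative error stays below the profile from time $T$ on. The number of states per agent is independent of the network size. For the standard constraint $\sum_i x_i=\sum_i b_i$, the threshold is exact: up to time $W$, no choice of gains makes the worst-case error arbitrarily small. The limit is therefore a traveling salesman length rather than the diameter. For the same constraint and scalar gains, hyper-exponential stability under delay is possible with one resource and impossible with two or more.**

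***Index Terms*—Communication delay, distributed resource allocation, fundamental limits, hyper-exponential stability, time-varying gain.**

## I. Introduction

### A. Motivation and Related Works

In distributed resource allocation, agents with private costs must meet a shared demand at the least total cost. Economic dispatch is the standard example. For strongly convex costs, initialization-free dynamics converge exponentially [1]. Lin, Wang, Li and Yu [2] proposed saddle point dynamics whose error decays like $e^{-dt^2}$, and called this property hyper-exponential stability. Their algorithm is linear except for the local gradients, and its rate comes from a gain that grows with time. Prescribed-time control [3] uses a similar mechanism.

The vector field in [2] is $t$ times an autonomous one, so its trajectories are those of an autonomous system read at time $t^2/2$. On this new clock, a link delay $\tau$ becomes a delay of about $t\tau$. Two questions follow. Is hyper-exponential convergence by gain scheduling an artifact of ideal links? If it is not, how soon can it begin?

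Related results fall into four categories.

1. Delay-tolerant distributed optimization methods, such as [4], [5], aim at preserving convergence, rather than at rates faster than exponential.
2. Faster rates under delay are available for the stabilization of plants with a known model [6], [7]. Distributed Newton methods [8] are superlinear, but they process Hessian information nonlinearly.
3. Linear time-varying iterations can compute an average in a number of steps proportional to the diameter [9]. An average, however, involves no unknown cost function.
4. The lower bounds in [10]–[12] are governed by the diameter or the spectral gap, and use problems whose dimension grows with the number of rounds.

To the best of our knowledge, neither question has been answered for linear gain schedules with unknown costs.

### B. Contributions

We consider strongly convex costs with Lipschitz gradients, known constant delays, and noise-free signals.

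1) *Every rate is attainable under delay.* After any time $T>W$, a linear gain schedule can enforce any prescribed decay profile, uniformly over the costs, demands and initial states (Theorem 1). No continuity of the Hessians is needed. For economic dispatch, 15 states per agent suffice.

2) *The threshold is exact.* For the standard constraint, arbitrary accuracy is attainable at time $T$ if and only if $T>W$ (Theorem 2 and Corollary 1). On a complete graph of $N$ agents with link delay $\tau$, the diameter is $\tau$, whereas $W=N\tau$.

3) *Scalar gains suffice only for one resource.* With two or more resources and the standard constraint, every scalar gain schedule fails to converge faster than exponentially on some quadratic problem (Theorem 3). This covers the algorithm of [2] with delayed links.

Several ingredients have precedents. Miller [13] showed that a linear time-varying controller can emulate polynomials in the unknown parameters of a linear plant. Smoothing a nonlinearity by dither is classical [14]. Our density argument uses Stone's theorem [15] and a truncation familiar from weighted approximation [16]. Theorem 2 uses the parity argument of Minsky and Papert [17], and Theorem 3 counts alternations between two agents, as in [10]. The main new step is to treat unknown nonlinear costs held by different agents in no more time than quadratic costs require.

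## II. Preliminaries

### A. Notations and Definitions

The norm $\|\cdot\|$ is Euclidean, and $e_q$ is the $q$th unit vector. The graph has vertex set $V=\{1,\dots,N\}$, with $N\ge2$, and $\mathcal N_i$ is the set of neighbors of $i$. Edge $(i,j)$ has delay $\tau_{ij}=\tau_{ji}$. The smallest and largest delays are $\tau_{\min}$ and $\tau_{\max}$.

A walk may repeat vertices and edges. Its *length* is the sum of its delays, and $\operatorname{dist}(j,i)$ is the least length of a walk from $j$ to $i$. A walk is *covering* if it visits every vertex.

*Definition 1:* Let $W(j,i)$ be the least length of a covering walk from $j$ to $i$. The *traveling salesman length* of the network is
$$W=\max_{j,i\in V}W(j,i),\tag{1}$$
where $j=i$ is allowed.

*Definition 2 [2]:* An equilibrium $z^*$ is *hyper-exponentially stable* if there are $d_1,d_2>0$ such that $\|z(t)-z^*\|\le d_1e^{-d_2t^2}\|z(0)-z^*\|$ for all $t\ge0$ and all $z(0)$.

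Throughout, the network is switched on at time zero, so that $z(t)=z(0)$ for $t\le0$.

*Lemma 1 (Stone [15]):* Let $\mathcal A$ be an algebra of continuous real functions on a compact metric space, containing the constants. Let $h$ be continuous. If $h$ takes equal values at any two points that $\mathcal A$ does not separate, then $h$ is a uniform limit of members of $\mathcal A$.

### B. Problem Formulation

The resource allocation problem is
$$\min\ f(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^N(B_ix_i-b_i)=0,\tag{2}$$
where $x_i\in\mathbb R^{n_i}$, $B_i\in\mathbb R^{m\times n_i}$ and $b_i\in\mathbb R^m$. The cost $f_i$ and demand $b_i$ are private to agent $i$. We write $x^*$ for the solution and $b$ for the stacked demands. The *standard constraint* is the case $B_i=I_m$. Economic dispatch is its special case $m=1$.

### C. Assumptions

*Assumption 1:* The matrix $B=[B_1,\dots,B_N]$ has full row rank.

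*Assumption 2:* The graph is undirected and connected. The delays are positive constants.

*Assumption 3:* Each $f_i$ is differentiable and $\mu$-strongly convex, and $\nabla f_i$ is $l$-Lipschitz, where $0<\mu<l$.

The graph, the delays, $B$, $\mu$ and $l$ are called the *design data*.

## III. Algorithm and Main Results

*Definition 3:* A *gain-scheduled algorithm* is a system
$$\dot z_i(t)=A_i(t)z_i(t)+\sum_{j\in\mathcal N_i}C_{ij}(t)z_j(t-\tau_{ij})+\sum_hG_{ih}(t)\nabla f_i\big(K_{ih}(t)z_i(t)\big)+D_i(t)b_i.\tag{3}$$
Each $z_i$ is finite dimensional and has first block $x_i$, and the sum over $h$ is finite. The gains are continuous matrix functions on $[0,\infty)$. They may depend on the design data, but not otherwise on the costs or demands. For the standard constraint, the gains are called *scalar* if each has the form $M(t)\otimes I_m$.

The method of steps gives a unique solution of (3) on $[0,\infty)$. No bound is imposed on the size of the gains. With delays inserted on its links, the algorithm of [2] has the form (3), and its gains are scalar for the standard constraint.

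Our algorithm maintains variables $w_i=(x_i,\lambda_i,v_i)$ with $\lambda_i,v_i\in\mathbb R^m$. Fix a spanning tree rooted at agent 1. The local residual $R_i(w)$ has the three blocks
$$\begin{aligned}
R_i^x&=\nabla f_i(x_i)+B_i^T\lambda_i,\\
R_i^v&=B_ix_i-b_i-v_i+\sum_{j\text{ child of }i}v_j,\\
R_i^\lambda&=\lambda_i-\lambda_{\operatorname{parent}(i)}\quad(i\ne1),\qquad R_1^\lambda=v_1.
\end{aligned}\tag{4}$$
The stacked residual $R$ has a unique zero $w^*$, whose $x$-part is $x^*$ (Lemma 2).

Time is divided into epochs. In each epoch, $w$ is frozen while the coordinates of $R(w)$ travel along covering walks. Each agent on a walk uses finite differences to multiply the passing signal by averaged curvatures of its cost. The arriving signals add up to an approximation of $w^*-w$, which is then applied.

*Theorem 1 (Any rate after time $W$):* Let Assumptions 1–3 hold, let $T>W$, and let $\varphi:[0,\infty)\to(0,\infty)$ be continuous. There is an algorithm (3) with $C^\infty$ gains, and with $4n_i+6m+5$ states and one gradient term at agent $i$, that has the following property. For all admissible costs and all demands, $z^*=(w^*,0)$ is an equilibrium, and for every $z(0)$,
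$$\|z(t)-z^*\|\le\begin{cases}2\|z(0)-z^*\|,&t\ge0,\\ \varphi(t)\|z(0)-z^*\|,&t\ge T.\end{cases}\tag{5}$$
In particular, hyper-exponential stability is attainable with any $d_2>0$ and $d_1=2e^{d_2T^2}$.

*Theorem 2 (Error floor up to time $W$):* Let Assumptions 2 and 3 hold, and consider the standard constraint. For $0<t\le W$, put
$$p=\min\{N-1,\lceil t/\tau_{\min}\rceil\},\qquad\chi=\frac{1-\mu/l}{4e}.$$
For every algorithm (3) started from zero, there are admissible costs $f_k(x_k)=\|x_k\|^2/(2a_k)$ and demands with $\|b\|=N$ such that
$$\|x_i(t)-x_i^*\|\ge\chi^p\quad\text{for some agent }i.\tag{6}$$

*Corollary 1 (Exact threshold):* In the setting of Theorem 2, the following are equivalent for $T>0$.

1) $T>W$.
2) For every $\varepsilon>0$, some algorithm (3) started from zero satisfies $\|x(T)-x^*\|\le\varepsilon(\|\nabla f(0)\|+\|b\|)$ for all admissible costs and all demands.

*Theorem 3 (Scalar gains):* Let Assumptions 2 and 3 hold, and consider the standard constraint with $m\ge2$. There is a family of admissible quadratic problems, indexed by $c\in[0,1]$, such that every algorithm (3) with scalar gains, started from zero, satisfies
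$$\limsup_{t\to\infty}\frac1t\ln\|x(t)-x^*\|>-\infty\quad\text{for almost every }c.\tag{7}$$

For $m=1$ all gains are scalar, so Theorem 1 gives the opposite conclusion.

*Remark 1:* Theorem 1 is an existence result about the limits of gain scheduling. It gives no bound on the gains and no robustness to noise. The number of gradient values sampled per unit time is unbounded, so the theorem does not conflict with oracle complexity bounds.

## IV. Stability Analysis

We first describe the exact correction $w^*-w$. We then identify products that linear operations can approximate, show that their sums approximate the correction, and realize the computation in the form (3). The lower bounds are proved last.

### A. The Exact Correction

*Lemma 2:* The map $R$ is a bijection. There is $\kappa$, depending only on the design data, such that
$$\kappa^{-1}\|w-w'\|\le\|R(w)-R(w')\|\le\kappa\|w-w'\|.$$
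The $x$-part of $w^*=R^{-1}(0)$ is $x^*$.

*Proof:* The upper bound follows from Assumption 3. Consider the equation $R(w)=r$. The rows $R_i^\lambda$, $i\neq1$, determine each $\lambda_i$ from $\lambda_1$ and $r$. The rows $R_i^v$ determine $v$ from $x$ and $r$, starting at the leaves. What remains is
$$\nabla f(x)+B^T\lambda_1=\xi,\qquad Bx=\sum_ib_i+\zeta,$$
where $\xi$ and $\zeta$ are linear in $r$. This is the optimality system of a strongly convex program. It has a unique solution by Assumption 1, and for $r=0$ the program is (2).

Let $\Delta$ denote differences between two solutions, and let $\sigma_B^2>0$ be the least eigenvalue of $BB^T$. Then
$$\sigma_B\|\Delta\lambda_1\|\le\|\Delta\xi\|+l\|\Delta x\|,\qquad\mu\|\Delta x\|^2\le\|\Delta x\|\|\Delta\xi\|+\|\Delta\zeta\|\|\Delta\lambda_1\|.$$
Hence $\Delta x$, $\Delta\lambda_1$, and therefore $\Delta w$, are bounded by a constant times $\|\Delta r\|$. ■

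Let $\mathcal G_k$ be the set of gradients of admissible costs on $\mathbb R^{n_k}$ that vanish at the origin, and put $\mathcal G=\prod_k\mathcal G_k$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact and metrizable under locally uniform convergence.

For the current $w$, set
$$r=R(w),\qquad g_k(u)=\nabla f_k(x_k+u)-\nabla f_k(x_k).$$
Then $g\in\mathcal G$, and
$$R(w+y)=r+\Lambda y+Eg(y^x),\tag{8}$$
where $\Lambda,E$ are fixed matrices and $y^x$ is the $x$-part of $y$.

For arbitrary $r$ and $g\in\mathcal G$, let $\Phi(r,g)$ be the unique $y$ at which the right side of (8) vanishes. Thus $w^*-w=\Phi(r,g)$. By Lemma 2,
$$\|\Phi(r,g)-\Phi(r',g')\|\le\kappa\big(\|r-r'\|+\|(g-g')(\Phi^x(r,g))\|\big),$$
so $\Phi$ is continuous.

For $s\ne0$, the dilation $(S_sg)(u)=s\,g(u/s)$ preserves $\mathcal G$. Let $\mathcal C$ be the space of continuous real functions $H(r,g)$ satisfying
$$H(sr,S_sg)=sH(r,g)\quad\text{for all }s\ne0,\tag{9}$$
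with norm $\|H\|_{\mathcal C}=\max\{|H(r,g)|:\|r\|=1,\ g\in\mathcal G\}$. Then $|H(r,g)|\le\|H\|_{\mathcal C}\|r\|$ everywhere.

By (8), each component of $\Phi$ lies in $\mathcal C$. It is linear in $r$ whenever all the $g_k$ are linear.

### B. Multiplication by Linear Operations

Index the scalar coordinates of $r$ by $\alpha,\beta$, and let $o(\alpha)$ be the agent that owns $r_\alpha$. An *$\alpha$-multiplier of agent $k$* is a function
$$M(r,g)=\int_{\mathbb R^{n_k}}\psi(\xi)\,(\partial_qg_{k,p})(r_\alpha\xi+r_\beta\zeta)\,d\xi,\qquad r_\alpha\ne0.\tag{10}$$
Here $g_{k,p}$ is a component of $g_k$, $\psi$ is smooth with compact support, $\zeta\in\mathbb R^{n_k}$, and $\beta$ satisfies
$$\operatorname{dist}(o(\beta),k)\le\operatorname{dist}(o(\alpha),k).\tag{11}$$
Condition (11) says that $r_\beta$ can reach agent $k$ no later than $r_\alpha$ can.

The derivative in (10) exists almost everywhere, and $|M|\le l\|\psi\|_1$. Integration by parts shows that $M$ is continuous on $\{r_\alpha\ne0\}$. Moreover, $M(sr,S_sg)=M(r,g)$.

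Let $\mathcal A_\alpha$ be the algebra of polynomials in the $\alpha$-multipliers of all agents. For $a\in\mathcal A_\alpha$, the function $r_\alpha a$, extended by zero at $r_\alpha=0$, lies in $\mathcal C$.

*Lemma 3:* Given a multiplier (10) and $K,\varepsilon>0$, there are $\eta>0$ and finitely many weights $\omega_\nu$ and points $\xi_\nu$, all independent of $(r,g)$, such that
$$L(y)=\sum_\nu\frac{\omega_\nu}{\eta}\Big[g_{k,p}(r_\alpha\xi_\nu+r_\beta\zeta+\eta ye_q)-g_{k,p}(r_\alpha\xi_\nu+r_\beta\zeta)\Big]\tag{12}$$
satisfies $|L(y)-My|\le\varepsilon|r_\alpha|$ whenever $r_\alpha\neq0$ and $|y|\le K|r_\alpha|$.

*Proof:* Put $I(h)=\int\psi(\xi)g_{k,p}(r_\alpha\xi+r_\beta\zeta+he_q)\,d\xi$. A change of variables gives
$$I'(h)=\int\psi(\xi-he_q/r_\alpha)\,(\partial_qg_{k,p})(r_\alpha\xi+r_\beta\zeta)\,d\xi.$$
Therefore $|I'(h)-M|\le l\|\partial_q\psi\|_1|h|/|r_\alpha|$, and
$$\left|\frac{I(\eta y)-I(0)}{\eta}-My\right|\le\eta lK^2\|\partial_q\psi\|_1|r_\alpha|.$$

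Partition the support of $\psi$ into finitely many cells of diameter at most $\eta^2$. Choose $\xi_\nu$ in cell $\nu$, and let $\omega_\nu$ be the integral of $\psi$ over that cell. Then $L(y)$ differs from the difference quotient above by at most $2\eta l\|\psi\|_1|r_\alpha|$. Take $\eta$ small. ■

Since multipliers are bounded, induction on $h$ extends Lemma 3 to products. For any $\alpha$-multipliers $M_1,\dots,M_h$ and any $\varepsilon>0$, there are maps of the form (12) with
$$|L_h(\cdots L_1(r_\alpha)\cdots)-r_\alpha M_1\cdots M_h|\le\varepsilon|r_\alpha|.\tag{13}$$
Both terms vanish when $r_\alpha=0$. Each $L$ uses only gradient evaluations and linear combinations with fixed coefficients.

### C. Approximation of the Correction

The correction depends nonlinearly on the ratios $r_\beta/r_\alpha$, which a linear algorithm cannot compute directly. The next proof shows that these ratios are needed only when some $g_k$ is nonlinear. In that case, the multipliers of agent $k$ determine them.

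*Lemma 4:* Every component of $\Phi$ belongs to the closure $\mathcal M$ of $\sum_\alpha r_\alpha\mathcal A_\alpha$ in $\mathcal C$.

*Proof:* Let $H$ be a component of $\Phi$. We proceed in four steps.

*1) The quadratic part.* Linear members of $\mathcal G$ are tuples $J=(J_k)$ of symmetric matrices with spectra in $[\mu,l]$. They form a compact convex set, on which $H(r,J)=\sum_\alpha r_\alpha h_\alpha(J)$ with continuous $h_\alpha$.

Fix smooth, compactly supported probability densities $\psi_k$. Put
$$J_k^\alpha=\int\psi_k(\xi)\,(Dg_k)(r_\alpha\xi)\,d\xi,\qquad H_0=\sum_\alpha r_\alpha h_\alpha(J^\alpha),$$
where terms with $r_\alpha=0$ are zero. The tuple $J^\alpha$ lies in the above compact set, and its entries are $\alpha$-multipliers with $\zeta=0$. Polynomial approximation of each $h_\alpha$ shows that $H_0\in\mathcal M$. Also, $H-H_0$ vanishes whenever all $g_k$ are linear.

*2) Splitting by agents.* For $r\ne0$, write $\gamma_k=S_{1/\|r\|}g_k$ and define
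$$\nu_k(r,g)=\iint\|\gamma_k(u+u')-\gamma_k(u)-\gamma_k(u')\|\,e^{-\|u\|^2-\|u'\|^2}\,du\,du'.$$
This function is continuous and invariant under $(r,g)\mapsto(sr,S_sg)$. It vanishes exactly when $g_k$ is linear. Set
$$H_k=(H-H_0)\,\frac{\nu_k}{\sum_j\nu_j},$$
with $H_k=0$ where $r=0$ or the denominator vanishes. At those points $H-H_0=0$, and $|H_k|\le|H-H_0|$ everywhere. Hence $H_k\in\mathcal C$.

We have $H=H_0+\sum_kH_k$, and $H_k$ vanishes whenever $g_k$ is linear. It remains to show that $H_k\in\mathcal M$ for each $k$.

*3) Splitting by arrival time.* Fix $k$, and number the coordinates of $r$ in nondecreasing order of $\operatorname{dist}(o(\cdot),k)$. Let $\pi_\alpha r$ keep the first $\alpha$ coordinates and set the others to zero. Then $H_k$ is the sum over $\alpha$ of
$$F_\alpha(r,g)=H_k(\pi_\alpha r,g)-H_k(\pi_{\alpha-1}r,g).$$
Each $F_\alpha$ lies in $\mathcal C$. It vanishes if $r_\alpha=0$ or if $g_k$ is linear. For $r_\alpha\ne0$, (9) gives
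$$F_\alpha(r,g)=r_\alpha h(\rho,\gamma),\qquad\rho=(r_\beta/r_\alpha)_{\beta<\alpha},\qquad\gamma=S_{1/r_\alpha}g,$$
where $h$ is continuous and vanishes whenever $\gamma_k$ is linear.

Fix $\varepsilon>0$. The function $F_\alpha$ is uniformly continuous on $\{\|r\|\le1\}\times\mathcal G$ and vanishes at $r_\alpha=0$. Hence $|h(\rho,\gamma)|\le\varepsilon\|(\rho,1)\|$ for all sufficiently large $\|\rho\|$, uniformly in $\gamma$. Multiplying $h$ by a suitable continuous cutoff in $\rho$ therefore changes $F_\alpha$ by at most $\varepsilon\|r\|$. We may thus assume that $|h|\le K$ for some $K$.

*4) Separation of points.* Let $\mathcal A\subset\mathcal A_\alpha$ be generated by the constants, the multipliers of all agents with $\zeta=0$, and the multipliers of agent $k$ with $\beta<\alpha$. The last ones satisfy (11) because of the numbering. All members of $\mathcal A$ are bounded continuous functions of $(\rho,\gamma)$.

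Suppose that $\mathcal A$ does not separate $(\rho,\gamma)$ from $(\rho',\gamma')$. The multipliers with $\zeta=0$ give $D\gamma_j=D\gamma_j'$ almost everywhere for every $j$. Hence $\gamma=\gamma'$. The multipliers of agent $k$ then give
$$D\gamma_k(\cdot+\rho_\beta\zeta)=D\gamma_k(\cdot+\rho'_\beta\zeta)\quad\text{almost everywhere}$$
for every $\zeta$ and every $\beta<\alpha$. If $\rho\ne\rho'$, then $D\gamma_k$ is invariant under all translations. In that case $\gamma_k$ is linear, and $h$ vanishes at both points. Thus $h$ satisfies the hypothesis of Lemma 1.

Put $\rho_0=(2K+\varepsilon)/\varepsilon$. Lemma 1 gives $a\in\mathcal A$ with $|a-h|\le\varepsilon$ on $\{\|\rho\|\le\rho_0\}\times\mathcal G$. Choose a polynomial $P$ that is within $\varepsilon$ of $y\mapsto\max\{-K,\min\{y,K\}\}$ on the whole bounded range of $a$.

For $\|\rho\|\le\rho_0$, we have $|P(a)-h|\le2\varepsilon$. For $\|\rho\|>\rho_0$, we have $|P(a)-h|\le2K+\varepsilon$ and $|r_\alpha|\le\|r\|/\rho_0$. In both cases,
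$$|r_\alpha P(a)-r_\alpha h|\le2\varepsilon\|r\|.$$
Since $P(a)\in\mathcal A_\alpha$ and $\varepsilon$ is arbitrary, $F_\alpha\in\mathcal M$. ■

### D. Stability of the Whole System

*Lemma 5 (One epoch):* Let $T>W$ and $0<\varepsilon\le1$. There is an algorithm (3), with the dimensions stated in Theorem 1 and with smooth gains, whose right side vanishes for times outside $(0,T)$ and which satisfies
$$\sup_{t\ge0}\|z(t)-z^*\|\le2\|z(0)-z^*\|,\qquad\|z(T)-z^*\|\le\varepsilon\|z(0)-z^*\|.$$

*Proof:* Fix $\varepsilon'>0$. By Lemma 4, each component of $\Phi$ can be approximated by a finite linear combination of products $r_\alpha M_1\cdots M_h$. If the component belongs to agent $i$, assign to each of its products a shortest covering walk from $o(\alpha)$ to $i$. Order the factors by the first visits of this walk to their agents, and replace the product by the composite in (13). With suitable tolerances, the resulting map $\widehat\Phi$ satisfies
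$$\|\widehat\Phi(r,g)-\Phi(r,g)\|\le\varepsilon'\|r\|\quad\text{for all }r,g.\tag{14}$$

*1) Registers.* Besides $w_i$, agent $i$ has the following auxiliary states:

- a residual register and an accumulator, each of dimension $n_i+2m$;
- a query offset $u_i\in\mathbb R^{n_i}$;
- two scalar token registers, which hold $r_\alpha$ and a running product;
- a scalar work register, a scalar relay register and a scalar mailbox.

The total dimension, including $w_i$, is $4n_i+6m+5$. The only gradient term is $\nabla f_i(x_i+u_i)$.

*2) Instructions.* Let $\beta_0(t)\ge0$ be a smooth function of integral one, supported in an arbitrarily short time slot. If $\ell$ is constant during the slot, then $\dot y=\beta_0(t)\ell$ adds exactly $\ell$ to register $y$. We let $\ell$ be a linear combination of other local auxiliary registers, delayed auxiliary registers of neighbors, and the expressions (4). In (4), the gradient is evaluated at $x_i+u_i$ and the neighbors' variables are delayed.

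The equation $\dot y=\beta_0(t)(\ln\theta)y$ multiplies an auxiliary register by $\theta\in(0,1)$. We call this *clearing*, and first describe the ideal program in which $\theta=0$.

Both instructions have the form (3), and their right sides vanish at $z^*$. An agent holding $r_\alpha$, $r_\beta$ and $y$ can replace $y$ by $L(y)$ with finitely many instructions. It sets $u_k$ to each query point in (12) in turn, and adds the corresponding multiple of the $p$th component of $\nabla f_k(x_k+u_k)+B_k^T\lambda_k$ to the cleared work register. The terms independent of $u_k$ cancel in pairs. The result is then copied to the running product.

*3) Schedule.* Put $\delta=(T-W)/5$. During $(0,\delta)$, every agent clears its auxiliary registers and stores $R_i(w)$. The delayed values in (4) are correct because $w$ has been constant.

Each product is carried along its walk by a *token*, which starts with the pair $(r_\alpha,r_\alpha)$. At each later stop, the agent clears its token registers and copies the delayed values of its predecessor. On the token's first visit to an agent, that agent applies its own factors. It then holds the registers constant for one slot, which the next agent reads one link delay later. At the last stop, the result is added to the accumulator with its coefficient.

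Choose the departure times in $(2\delta,3\delta)$ so that, with zero handling time, no two tokens are at the same agent at the same instant. This excludes only finitely many hyperplanes. If all stays are sufficiently short, stays at the same agent remain disjoint, and every token finishes before $W+4\delta=T-\delta$.

It remains to supply the value $r_\beta$ needed by a factor at agent $k$. Within the stay, leave a short idle interval before that factor. By (11), this interval lies after time
$$2\delta+\operatorname{dist}(o(\alpha),k)\ \ge\ 2\delta+\operatorname{dist}(o(\beta),k).$$
Thus there is an open interval of departure times, all later than $2\delta$, for which a copy of $r_\beta$ sent along a shortest path arrives during the idle interval. On arrival it is placed in the mailbox. These copies travel through the relay registers, so they can conflict only with each other. Such conflicts are avoided as before, with still shorter stays.

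Finally, during $(T-\delta,T)$, all agents add their accumulators to $w_i$, using the same function $\beta_0$. The ideal program therefore replaces $w$ by $w+\widehat\Phi(r,g)$.

*4) Errors.* Put $e_0=\|z(0)-z^*\|$. By (14) and Lemma 2, the final error in $w$ for the ideal program is at most $\varepsilon'\kappa e_0$.

Store every auxiliary value multiplied by a factor $\sigma\in(0,1]$. This linear change of variables preserves the form (3). The unscaled initial auxiliary values then have norm at most $e_0/\sigma$. Take $\theta\le\sigma$.

The program is a finite sequence of Lipschitz operations that fix $z^*$, with constants independent of the costs and demands. Induction over the instructions gives a constant $C$, independent also of $\theta$ and $\sigma$, with two properties. After the first clearing, the stored auxiliary state has norm at most $C\sigma e_0$. The final $w$ differs from its ideal value by at most $C\theta e_0/\sigma$.

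Choose $\varepsilon'$, then $\sigma$, then $\theta$, so that
$$\varepsilon'\kappa+C\sigma+C\theta/\sigma\le\varepsilon.$$
This gives the bound at time $T$. The auxiliary state never exceeds $e_0$ in norm. The variable $w$ moves along a segment whose endpoints are within $e_0$ of $w^*$. This gives the uniform bound. ■

*Proof of Theorem 1:* Put $T_1=T+\tau_{\max}$. For $k=0,1,\dots$, run the epoch of Lemma 5 on $[kT_1,kT_1+T]$ with tolerance
$$\varepsilon_k=\min\Big\{1,\ \tfrac12\min_{0\le t\le(k+2)T_1}\varphi(t)\Big\}.$$
The state is constant for a time $\tau_{\max}$ before each epoch, so Lemma 5 applies each time. The resulting gains are smooth, and the first bound in (5) follows.

For $kT_1+T\le t\le(k+1)T_1+T$, the error is at most $2\varepsilon_0\cdots\varepsilon_k\|z(0)-z^*\|$. This is at most $\varphi(t)\|z(0)-z^*\|$. The choice $\varphi(t)=e^{-d_2t^2}$ gives the last assertion. ■

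*Remark 2:* Exact knowledge of the delays is used only to reuse registers. Suppose that the $\tau_{ij}$ are merely upper bounds on unknown, continuously varying delays. Give each token and each relayed copy its own registers at every stop, and hold their final values until the epoch ends. Every read then returns the same value as before. Hence Lemma 5 remains valid, with a state dimension that depends on $\varepsilon$ and on the network.

### E. Limits on the Convergence Rate

*Lemma 6 (Walk expansion):* Let $\nabla f_k(x_k)=J_kx_k$ for every $k$, and let $z(0)=0$. Let $\Psi_k(t,s)$ be the transition matrix of $A_k+\sum_hG_{kh}J_kK_{kh}$. For a walk $\omega$ ending at $j$, let $\omega k$ be its extension to a neighbor $k$. Define functions that vanish for $t\le0$ by
$$z_{(k)}(t)=\int_0^t\Psi_k(t,s)D_k(s)b_k\,ds,\qquad z_{\omega k}(t)=\int_0^t\Psi_k(t,s)C_{kj}(s)z_\omega(s-\tau_{kj})\,ds.\tag{15}$$
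Then $z_i(t)$ is the sum of $z_\omega(t)$ over the walks ending at $i$ with length less than $t$. Each $z_\omega$ depends only on the costs of the agents on $\omega$ and on the demand at its start.

*Proof:* By induction, $z_\omega(t)=0$ when $t$ is at most the length of $\omega$. The sum over all walks is therefore finite on bounded time intervals. By variation of constants it solves (3), and the solution is unique. The last assertion follows from (15). ■

*Proof of Theorem 2:* Choose $j,i$ with $W(j,i)=W$. Set $b_j=Ne_1$, and set all other demands to zero. Partition $V\setminus\{i\}$ into groups $V_1,\dots,V_p$, each of size at least $\lfloor(N-1)/p\rfloor\ge N/(2p)$.

Every walk from $j$ to $i$ of length less than $t$ misses a group. If $p=N-1$, the groups are singletons, and the walk is not covering because $t\le W$. Otherwise, the walk has at most $p-1$ edges, so it visits at most $p-1$ agents other than $i$.

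Put $\delta=1/\mu-1/l$. For $\sigma\in[0,1]^p$, set
$$a_i=1/\mu,\qquad a_k=1/l+\delta\sigma_h\quad(k\in V_h).$$
By Lemma 6, $x_i(t)$ is a sum of terms, each independent of at least one $\sigma_h$. Therefore
$$\sum_{\sigma\in\{0,1\}^p}(-1)^{\sigma_1+\dots+\sigma_p}\,e_1^Tx_i(t)=0.\tag{16}$$

On the other hand, $e_1^Tx_i^*=Na_i/\sum_ka_k$, and $\sum_ka_k\le Na_i$. Integrating the mixed derivative over the cube gives
$$\begin{aligned}
\sum_{\sigma\in\{0,1\}^p}(-1)^{\sigma_1+\dots+\sigma_p}\,e_1^Tx_i^*
&=\int_{[0,1]^p}\frac{Na_i\,p!\prod_h(\delta|V_h|)}{(\sum_ka_k)^{p+1}}\,d\sigma\\
&\ge p!\left(\frac{1-\mu/l}{2p}\right)^p\ge(2\chi)^p,
\end{aligned}\tag{17}$$
where we used $p!\ge(p/e)^p$. By (16) and (17), one of the $2^p$ problems satisfies (6). ■

*Proof of Corollary 1:* For $T>W$, apply Theorem 1 and note that $\|z^*\|\le\kappa\|R(0)\|\le\kappa(\|\nabla f(0)\|+\|b\|)$. For $T\le W$, Theorem 2 excludes every $\varepsilon<\chi^{N-1}/N$. ■

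*Remark 3:* The obstruction also applies to smooth nonlinear algorithms near an equilibrium. Replace the right side and the query points in (3) by continuously differentiable functions of time and the same signals. Assume that these functions are independent of the costs and vanish when the signals vanish. Scale the demand by $s$. The derivative of the trajectory at $s=0$ solves a system of the form (3), with gains independent of the costs. Hence (6) bounds the limit of the error divided by $|s|$ as $s\to0$.

*Proof of Theorem 3:* Fix two distinct agents $i,j$, and keep $\delta=1/\mu-1/l$. Let $P$ and $Q$ be the orthogonal projections onto $e_1$ and $\sqrt c\,e_1+\sqrt{1-c}\,e_2$, respectively. Set $b_k=e_1/N$ for all $k$, and choose the Hessians by
$$J_i^{-1}=I/l+\delta P,\qquad J_j^{-1}=I/l+\delta Q,\qquad J_k^{-1}=I/l\quad(k\ne i,j).$$
Put $s=N/(l\delta)$ and $c_*=(s+1)^2>1$. From $x_i^*=J_i^{-1}(\sum_kJ_k^{-1})^{-1}e_1$ we obtain
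$$e_1^Tx_i^*=\frac{s+1-c}{\mu\delta\,(c_*-c)}.\tag{18}$$

With scalar gains, $\Psi_j=\Psi^0\otimes I+\Psi^1\otimes Q$, where $\Psi^0,\Psi^1$ do not depend on $c$. The same form holds for $\Psi_i$ with $P$ in place of $Q$, and the other transition matrices have the form $\Psi\otimes I$.

By Lemma 6, $e_1^Tx_i(t)$ is therefore a linear combination, with coefficients independent of $c$, of numbers $e_1^TUe_1$, where $U$ is a product of copies of $P$ and $Q$. Since $PQP=cP$, each such number is a power of $c$. Its exponent is at most the number of visits of the corresponding walk to $j$. For $t=n\tau_{\min}$, this number is at most $n-1$. Consequently, for $n\ge1$,
$$\Pi_n(c)=(c_*-c)\,e_1^T\big(x_i(n\tau_{\min})-x_i^*\big)$$
is a polynomial of degree at most $n$. By (18),
$$\Pi_n(c_*)=\frac{s(s+1)}{\mu\delta}>0.\tag{19}$$

Suppose that (7) fails on a set of positive measure. On that set, $|\Pi_n|^{1/n}\to0$. By Egorov's theorem, the convergence is uniform on a compact set $X\subset[0,1]$ of measure $\vartheta>0$. Choose $n+1$ points of $X$ with consecutive gaps at least $\vartheta/n$. Lagrange interpolation at these points gives
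$$|\Pi_n(c_*)|\le\max_X|\Pi_n|\sum_{h=0}^n\frac{(c_*n/\vartheta)^n}{h!\,(n-h)!}\le\left(\frac{2ec_*}{\vartheta}\right)^n\max_X|\Pi_n|\longrightarrow0.$$
This contradicts (19). ■

## V. Application to the Smart Grid

Consider economic dispatch without generation limits, with a common link delay $\tau$. Corollary 1 reduces the question of how soon arbitrary accuracy is attainable to the computation of $W$.

On a complete graph, a shortest covering walk has $N-1$ edges if its endpoints differ and $N$ edges if they coincide. Hence $W=N\tau$.

On a tree, a covering walk crosses every edge off the path between its endpoints at least twice. Thus $W(j,i)=2(N-1)\tau-\operatorname{dist}(j,i)$, and $W=2(N-1)\tau$.

On a ring, let the endpoints be $h$ edges apart, with $1\le h\le N/2$. The edges of one arc between them are used an odd number of times, and those of the other arc an even number of times. At most one edge is unused. The minimum length is therefore $(N+h-2)\tau$. A shortest closed covering walk has length $N\tau$. Hence $W=(\lfloor3N/2\rfloor-2)\tau$ for $N\ge4$.

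**TABLE I. Thresholds for Ten Generators**

| Network | Diameter | Threshold $W$ |
|---|---|---|
| Complete graph | $\tau$ | $10\tau$ |
| Ring | $5\tau$ | $13\tau$ |
| Star | $2\tau$ | $18\tau$ |
| Path | $9\tau$ | $18\tau$ |

The example of [2] has ten generators on a ring, with cost curvatures in $[0.0092,0.112]$. For this curvature class, gain scheduling can enforce any decay profile after any time $T>13\tau$. It cannot attain arbitrary accuracy at time $13\tau$. Table I also shows that the star has the same threshold as the path, despite its much smaller diameter.

## VI. Conclusions

For strongly convex costs with Lipschitz gradients, hyper-exponential stability by linear gain scheduling survives arbitrary known link delays, with a state dimension per agent independent of the network size. For the standard constraint, arbitrary accuracy is attainable exactly after the traveling salesman length $W$. The reason is that the optimal response depends jointly on all the costs, while a linear algorithm can combine unknown curvatures only along a walk. With two or more resources, matrix-valued gains are necessary.

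The construction assumes noise-free signals and unrestricted gains. It remains open how large the gains must be for a given accuracy, and which rates survive when the delays are unknown and the state dimension is fixed.
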